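\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\pol}{\boldsymbol{\pi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Lf}{L_{\mathbf{f}}h}
\newcommand{\Lg}{L_{\mathbf{g}}h}
\newcommand{\Lip}{\mathfrak{L}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf A Short Proof of Safety Transfer in End-to-End Imitation Learning with Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

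\begin{document}
\maketitle

\begin{abstract}
Imitation learning (IL) fits a controller to finitely many expert actions, and the result need not be as safe as the expert. Cosner, Yue, and Ames showed that imitating a sufficiently robust Control Barrier Function (CBF) expert gives input-to-state safety and invariance of an enlarged safe set. The barrier must have compact level bands, the samples must cover the boundary of the safe set, the training error must be bounded, and the policy must be Lipschitz on a neighborhood of the boundary containing those samples. We give a short, self-contained proof of their theorem: one estimate shows that the barrier strictly increases near the boundary. The proof uses no set-valued continuity, no invariance theorem, no regular value, and no Lipschitz constant except that of the policy. It also shows that, for a sufficiently robust expert, the original safe set is invariant. A corollary confirms that the expert need not be more robust than in the original proof.
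\end{abstract}

\section{Introduction}

Learned controllers that map camera images directly to inputs are often trained by imitation learning (IL), that is, by fitting the actions of an expert. Their errors can accumulate in closed loop \cite{ross}, so a small training error does not establish safety. This paper gives a simple explanation of why a robust expert can nonetheless pass its safety on.

Safety here means forward invariance of a set $\{h\ge0\}$. Barrier certificates \cite{prajna} and control barrier functions (CBFs) \cite{ames} establish it through lower bounds on $\dot h$. Extra terms make these bounds robust. A term $\varphi\|\Lg\|^2$ gives input-to-state safety (ISSf) under input disturbances \cite{kolathaya}, and a term $a+b\|\bu\|$ handles errors in the state \cite{dean}. The controller of \cite{trop} has both. With a different term, \cite{nanayakkara} keeps the original set invariant under small errors of either kind.

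When a barrier inequality is known only at samples, a margin lets it extend to nearby states. This idea has been used to learn CBFs \cite{robey} and to verify invariance from samples of the boundary \cite{garg}.

For IL, neural networks were trained on CBF experts in \cite{yaghoubi}, and a guarantee was proved by Cosner, Yue, and Ames \cite[Thm.~2]{cya}. Theirs is the only proof of that theorem known to us. It rebuilds an ISSf inequality $\dot h\ge-\alpha(h)-\mathrm{const}$ for the learned controller, using four Lipschitz estimates on the system and a completion of squares. It then locates the level at which the right side vanishes by upper semi-continuity of level sets \cite{konda}, and applies Nagumo's theorem there.

We show that the ISSf inequality can be skipped. The expert's action cancels against the term $b\|\bu\|$, and increasing $\varphi$ only helps. What remains is a continuous function on a bounded set, and once $a$ exceeds its supremum, $\dot h>0$ on a whole tube around the boundary. No level inside the tube can then be crossed downward. This proves the theorem, together with invariance of the original safe set (Theorem~\ref{thm:main}). We assume that $\{|h|\le1\}$ is compact and that the controller meets the sampling, accuracy, and Lipschitz conditions of \cite{cya}, one of which is implicit there (Remark~\ref{rem:samples}). Corollary~\ref{cor:explicit} recovers the parameter values of \cite{cya}. We keep from \cite{cya} the comparison with a nearby sample, and from \cite{dean} the use of $b$. The final exit-time argument is classical.

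\section{Problem Setup}

We study the control-affine system
\begin{equation}
\dot\x=\mb f(\x)+\mb g(\x)\bu,\qquad \x\in\R^n,\ \bu\in\R^m,
\end{equation}
with $\mb f$ and $\mb g$ locally Lipschitz. Only their continuity will be used. All norms are Euclidean.

\subsection{Imitation Learning}

An expert $\mb k_T$ is evaluated on a finite set $\mathcal D\subset\R^n$ of sample states. A controller $\mb k_\theta:\R^k\to\R^m$ is fitted to these actions, but it sees only the measurement $\mb c(\x)\in\R^k$. We write $\pol=\mb k_\theta\circ\mb c$ for the learned policy and consider
\begin{equation}\label{eq:loop}
\dot\x=\mb f(\x)+\mb g(\x)\big(\pol(\x)+\mb d(t)\big),
\end{equation}
where $\mb d$ is a bounded measurable disturbance. The undisturbed closed loop is the case $\mb d=\mb 0$.

\subsection{Safety and Control Barrier Functions}

Solutions of \eqref{eq:loop} are locally absolutely continuous and satisfy the equation almost everywhere. They need not be unique.

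\begin{definition}[Forward Invariance]
A set is \emph{forward invariant}, or \emph{safe}, if every solution starting in it stays in it for as long as the solution exists. For a forward complete system, as assumed in \cite{cya}, this means for all $t\ge0$.
\end{definition}

Let $h:\R^n\to\R$ be continuously differentiable, and put $\cC=\{h\ge0\}$ and $\partial\cC=\{h=0\}$. We take $\partial\cC$ to be nonempty, since otherwise $\cC$ is $\emptyset$ or $\R^n$. The derivative of $h$ under the input $\bu$ is
\begin{equation}
\dot h(\x,\bu)=\Lf(\x)+\Lg(\x)\bu,
\end{equation}
where $\Lf=\frac{\partial h}{\partial\x}\mb f$ and $\Lg=\frac{\partial h}{\partial\x}\mb g$ are continuous. A CBF controller \cite{ames} enforces $\dot h\ge-\alpha(h)$ for some $\alpha\in\mathcal K^e_\infty$, the class of increasing homeomorphisms of $\R$ that fix $0$. The corresponding class on $[0,\infty)$ is $\mathcal K_\infty$.

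\section{Robust Safety}

This section defines the robustness property to be proved and records the one fact we need about level sets.

\subsection{Input-to-State Safety}

\begin{definition}[ISSf, cf.\ \cite{kolathaya}]\label{def:issf}
System \eqref{eq:loop} is \emph{input-to-state safe} with respect to $\cC$ if there are $\gamma\in\mathcal K_\infty$ and $\bar\delta>0$ such that $\{h\ge-\gamma(\delta)\}$ is forward invariant whenever $\|\mb d\|_\infty\le\delta\le\bar\delta$.
\end{definition}

This implies ISSf in the sense of \cite[Def.~3]{cya}, which asks for a single $\delta\ge0$.

\subsection{Continuity Properties}

\begin{assumption}\label{as:compact}
The set $\{|h|\le1\}$ is compact.
\end{assumption}

In \cite{cya} every band $\{|h|\le s\}$ is compact and, in addition, $0$ is a regular value of $h$.

\begin{proposition}\label{prop:band}
Under Assumption~\ref{as:compact}, for all $r_2>0$ and $\alpha\in\mathcal K_\infty^e$ there is $\mu>0$ such that
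\begin{equation}\label{eq:band}
-\mu\le\alpha(h(\x))\le0\ \implies\ \dist(\x,\partial\cC)<r_2 .
\end{equation}
\end{proposition}

\begin{proof}
The points with $|h|\le1$ and $\dist(\cdot,\partial\cC)\ge r_2$ form a compact set containing no zero of $h$. So for some $\eta\in(0,1]$ we have $|h|\ge\eta$ wherever $\dist(\cdot,\partial\cC)\ge r_2$. Take $0<\mu<-\alpha(-\eta)$.
\end{proof}

\section{Main Result}

We now state and prove the safety-transfer theorem. Fix $\alpha\in\mathcal K_\infty^e$, radii $r_1,r_2>0$, and constants $M_e,\Lip\ge0$, and put
\begin{gather*}
r_3=r_1+r_2,\qquad E=\Lip r_3+M_e,\\
\cT=\{\x\mid\dist(\x,\partial\cC)\le r_2\}.
\end{gather*}
Fix also a set $\cN\supseteq\cT$ on which Lipschitz constants are measured. The choice in \cite{cya} is $\cN=\cT$. As in that paper, the thresholds below depend on these fixed data.

\begin{definition}[TR-OP Expert \cite{trop}]
Given $\varphi,a,b\ge0$ and a nominal controller $\mb k_{\rm nom}$, the action $\mb k_T(\z)$ is the input $\bu$ closest to $\mb k_{\rm nom}(\z)$ that satisfies
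\begin{equation}\label{eq:trop}
\dot h(\z,\bu)\ge-\alpha(h(\z))+\varphi\|\Lg(\z)\|^2+a+b\|\bu\|.
\end{equation}
\end{definition}

\begin{definition}[CBF-Compliancy \cite{cya}]\label{def:compliant}
The controller $\mb k_\theta$ is \emph{CBF-compliant} with parameters $(\varphi,a,b)$ if, for the expert with these parameters,
\begin{enumerate}
\item[(i)] each point of $\partial\cC$ is within $r_1$ of some $\z\in\mathcal D\cap\cN$;
\item[(ii)] $\|\pol(\z)-\mb k_T(\z)\|\le M_e$ for all $\z\in\mathcal D$;
\item[(iii)] $\pol$ is $\Lip$-Lipschitz on $\cN$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:samples}
The condition $\z\in\cN$ is not written in \cite{cya}, but the proof there uses it when applying Lipschitz bounds at the sample. It is automatic if $r_1\le r_2$, or if the samples lie on $\partial\cC$, as in the experiments of \cite{cya}. Without it, the parameter values of \cite{cya} do not ensure safety (Section~\ref{sec:outside}).
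\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:compact} hold. There are $\underline\varphi,\bar\delta>0$ and $\underline a,\underline b\ge0$ with the following property. If $\mb k_\theta$ is CBF-compliant with $\varphi\ge\underline\varphi$, $a\ge\underline a$, and $b\ge\underline b$, then \eqref{eq:loop} is ISSf with respect to $\cC$, and both $\cC$ and
\begin{equation}\label{eq:set}
\cC_\varphi=\Big\{\x\ \Big|\ h(\x)\ge\alpha^{-1}\Big(-\frac{E^2}{2\varphi}\Big)\Big\}
\end{equation}
are forward invariant whenever $\|\mb d\|_\infty\le\bar\delta$.
\end{theorem}

The conclusions of \cite[Thm.~2]{cya} are ISSf and, for $\mb d=\mb0$, invariance of \eqref{eq:set}, which is called $\cC_\delta$ there.

\begin{proof}
\emph{Thresholds.} Take $\mu>0$ satisfying \eqref{eq:band} and any positive $\underline\varphi\ge E^2/(2\mu)$. Let $\cP$ be the bounded set of pairs $(\x,\z)\in\cT\times\cN$ with $\|\x-\z\|\le r_3$ and $\dist(\z,\partial\cC)\le r_1$, and let
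\begin{align*}
R(\x,\z)={}&\Lf(\z)-\Lf(\x)+\alpha(h(\z))\\
&+E\|\Lg(\x)\|-\underline\varphi\|\Lg(\z)\|^2 .
\end{align*}
Continuous functions on $\R^{2n}$ are bounded on $\cP$, so we may choose nonnegative
\begin{equation}\label{eq:thresholds}
\underline a>\sup_{\cP}R,\qquad
\underline b\ge\sup_{\cP}\|\Lg(\x)-\Lg(\z)\| .
\end{equation}

\emph{The barrier increases on $\cT$.} Let $\x\in\cT$. Applying (i) to a nearest point of $\partial\cC$ gives a sample $\z$ with $(\x,\z)\in\cP$. Put $\bu=\mb k_T(\z)$. Then $\|\pol(\x)-\bu\|\le E$ by (ii) and (iii), so
\begin{align}
&\dot h(\x,\pol(\x))\ge\Lf(\x)+\Lg(\x)\bu-E\|\Lg(\x)\|\nonumber\\
&\quad\ge\Lf(\x)+\Lg(\z)\bu-b\|\bu\|-E\|\Lg(\x)\|\nonumber\\
&\quad\ge a-R(\x,\z).\label{eq:key}
\end{align}
The second inequality uses $b\ge\underline b$, and the third uses \eqref{eq:trop} and $\varphi\ge\underline\varphi$. Choose $\bar\delta>0$ with $\bar\delta\max_{\cT}\|\Lg\|<\underline a-\sup_{\cP}R$. By \eqref{eq:key}, if $\|\mb d\|_\infty\le\bar\delta$, then $h$ strictly increases along any solution while that solution is in $\cT$.

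\emph{Invariance.} Let $\alpha^{-1}(-\mu)\le\ell\le0$. Suppose a solution starts in $\{h\ge\ell\}$ and has $h<\ell$ at time $t_1$. Let $t_0$ be the last time before $t_1$ at which $h=\ell$, so that $h<\ell$ on $(t_0,t_1]$. By \eqref{eq:band}, $\x(t_0)$ is interior to $\cT$. Hence $h$ increases just after $t_0$, a contradiction.

Thus all these sets $\{h\ge\ell\}$ are forward invariant. They include $\cC$, and they include $\cC_\varphi$ because $E^2/(2\varphi)\le\mu$. ISSf follows with $\gamma(\delta)=-\alpha^{-1}(-\mu\delta/\bar\delta)$.
\end{proof}

Besides the regular value, we have dropped the hypothesis of \cite{cya} that $\Lf$, $\Lg$, $\|\Lg\|^2$, and $\alpha\circ h$ are Lipschitz. Moreover, a single $\underline a$ serves for all $\varphi\ge\underline\varphi$, whereas the value in \cite[Eq.~(21)]{cya} depends on $\varphi$. A dataset that covers all of $\cC$ also covers $\partial\cC$, so \cite[Cor.~1]{cya} follows too, again read as in Remark~\ref{rem:samples}.

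The size of the thresholds matters, since very large $a$ and $b$ make \eqref{eq:trop} infeasible. We therefore check that the shorter proof costs nothing. The proof in \cite{cya} takes $\varphi>0$ so large that
\begin{equation}\label{eq:oldphi}
\{\alpha\circ h=-E^2/(2\varphi')\}\subset\{\dist(\cdot,\partial\cC)<r_2\}
\end{equation}
for all $\varphi'\ge\varphi$, and then takes
\begin{equation}\label{eq:oldab}
\begin{aligned}
a&\ge r_3\big(\Lip_{\Lf}+\Lip_{\alpha\circ h}+\varphi\Lip_{\|\Lg\|^2}\big),\\
b&\ge r_3\Lip_{\Lg},
\end{aligned}
\end{equation}
where $\Lip_F$ is a Lipschitz constant of $F$ on $\cN$. If $\cC_\varphi=\R^n$, the conclusions of \cite{cya} hold trivially. Part (b) below covers every other case.

\begin{corollary}\label{cor:explicit}
Let Assumption~\ref{as:compact} hold, and let $\Lf$, $\Lg$, $\|\Lg\|^2$, and $\alpha\circ h$ be Lipschitz on $\cN$.

(a) If $\mu>0$ satisfies \eqref{eq:band}, then Theorem~\ref{thm:main} holds with any positive $\underline\varphi\ge E^2/(2\mu)$, any $\underline b\ge r_3\Lip_{\Lg}$, and any
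\begin{align*}
\underline a>{}&r_3\Lip_{\Lf}+r_1\Lip_{\alpha\circ h}+\mu/2\\
&+r_3\min\big\{\underline\varphi\Lip_{\|\Lg\|^2},\ E\Lip_{\Lg}\big\}.
\end{align*}

(b) If $\cC_\varphi\ne\R^n$ and $(\varphi,a,b)$ satisfy \eqref{eq:oldphi} and \eqref{eq:oldab}, then Theorem~\ref{thm:main} holds with $(\underline\varphi,\underline a,\underline b)=(\varphi,a,b)$. In particular, a CBF-compliant controller with these parameters keeps $\cC$ itself invariant.
\end{corollary}

\begin{proof}
(a) We verify \eqref{eq:thresholds}. The condition on $\underline b$ is immediate. On $\cP$, the first line of $R$ is at most $r_3\Lip_{\Lf}+r_1\Lip_{\alpha\circ h}$, since $\alpha\circ h=0$ on $\partial\cC$. For the second line, use $Es-\underline\varphi s^2\le E^2/(4\underline\varphi)\le\mu/2$. Taking $s=\|\Lg(\x)\|$ bounds that line by $\mu/2+r_3\underline\varphi\Lip_{\|\Lg\|^2}$. Taking $s=\|\Lg(\z)\|$ bounds it by $\mu/2+r_3E\Lip_{\Lg}$.

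(b) If $E>0$, then $\mu=E^2/(2\varphi)$ satisfies \eqref{eq:band} by \eqref{eq:oldphi}. If $E=0$, take any sufficiently small $\mu>0$. In either case $\alpha\circ h$ attains the value $-\mu$, by $\cC_\varphi\neq\R^n$ and the intermediate value theorem. By \eqref{eq:band} it does so within $r_2$ of $\partial\cC$, so $\mu\le r_2\Lip_{\alpha\circ h}$. Hence $r_1\Lip_{\alpha\circ h}+\mu/2<r_3\Lip_{\alpha\circ h}$, and (a) applies.
\end{proof}

\section{Examples}

Two examples that can be checked by hand illustrate the thresholds and Remark~\ref{rem:samples}. Both use $\dot x=u$, $c(x)=x$, $h(x)=1-x^2$, $\alpha(s)=s$, $k_{\rm nom}=0$, and $r_2=0.01$. On $\cN=\cT=\{0.99\le|x|\le1.01\}$, the best Lipschitz constants of $\Lf$, $\Lg$, $\alpha\circ h$, and $\|\Lg\|^2$ are $0$, $2$, $2.02$, and $8.08$.

\subsection{Samples on the Boundary}

Let $\mathcal D=\{\pm1\}$, $r_1=0.01$, $\Lip=15$, and $M_e=0.2$, so that $E=0.5$. Conditions \eqref{eq:oldphi} and \eqref{eq:oldab} force $\varphi>6.2$ and $a>1$, which makes \eqref{eq:trop} infeasible at $x=0$.

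Corollary~\ref{cor:explicit}(a) with $\mu=0.02$ allows $(\varphi,a,b)=(6.25,0.06,0.04)$. The constraint becomes
\[
-2xu-0.04|u|\ge26x^2-0.94,
\]
which is feasible for every $x$. Here $k_T(\pm1)=\mp25.06/1.96\approx\mp12.79$, so $\pi(x)=-12.8x$ is one compliant policy.

\subsection{Samples Outside the Tube}\label{sec:outside}

Let $\mathcal D=\{\pm0.98\}$, $r_1=0.02$, $\Lip=1$, and $M_e=0$. The parameters $(\varphi,a,b)=(1,0.5,0.06)$ satisfy \eqref{eq:oldphi} and \eqref{eq:oldab}, and \eqref{eq:trop} is feasible everywhere. Let $\pi$ be continuous and piecewise linear, equal to $k_T$ on $\mathcal D$ and to $x$ for $|x|\ge0.99$. All of Definition~\ref{def:compliant} holds except $\z\in\cN$. Yet the solution $x(t)=e^t$ leaves both $\cC$ and $\cC_\varphi$.

If $\z\in\cN$ is omitted from Definition~\ref{def:compliant}, the bare existence of thresholds in Theorem~\ref{thm:main} remains true, but for a vacuous reason. Take $\underline b\ge\|\Lg\|$ and $\underline a>\Lf+\alpha\circ h$ throughout the compact set $\{\dist(\cdot,\partial\cC)\le r_1\}$. Then \eqref{eq:trop} has no solution on that set, so no compliant controller exists.

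\begin{thebibliography}{99}

\bibitem{ross}
S.~Ross, G.~Gordon, and J.~A. Bagnell, ``A reduction of imitation learning and structured prediction to no-regret online learning,'' in \emph{AISTATS}, 2011.

\bibitem{prajna}
S.~Prajna and A.~Jadbabaie, ``Safety verification of hybrid systems using barrier certificates,'' in \emph{Hybrid Systems: Computation and Control}, 2004.

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{kolathaya}
S.~Kolathaya and A.~D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~1, pp.~108--113, 2019.

\bibitem{dean}
S.~Dean, A.~J. Taylor, R.~K. Cosner, B.~Recht, and A.~D. Ames, ``Guaranteeing safety of learned perception modules via measurement-robust control barrier functions,'' in \emph{Conf. on Robot Learning}, 2020. arXiv:2010.16001.

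\bibitem{trop}
R.~K. Cosner \emph{et al.}, ``Safety-aware preference-based learning for safety-critical control,'' in \emph{Learning for Dynamics and Control}, 2022. arXiv:2112.08516.

\bibitem{nanayakkara}
R.~Nanayakkara, A.~D. Ames, and P.~Tabuada, ``Safety under state uncertainty: Robustifying control barrier functions,'' arXiv:2508.17226, 2025.

\bibitem{robey}
A.~Robey, H.~Hu, L.~Lindemann, H.~Zhang, D.~V. Dimarogonas, S.~Tu, and N.~Matni, ``Learning control barrier functions from expert demonstrations,'' in \emph{IEEE Conf. on Decision and Control}, 2020. arXiv:2004.03315.

\bibitem{garg}
K.~Garg, R.~G. Sanfelice, and A.~A. Cardenas, ``Sampling based computation of viability domain to prevent safety violations by attackers,'' arXiv:2110.08632, 2021.

\bibitem{yaghoubi}
S.~Yaghoubi, G.~Fainekos, and S.~Sankaranarayanan, ``Training neural network controllers using control barrier functions in the presence of disturbances,'' arXiv:2001.08088, 2020.

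\bibitem{cya}
R.~K. Cosner, Y.~Yue, and A.~D. Ames, ``End-to-end imitation learning with safety guarantees using control barrier functions,'' in \emph{IEEE Conf. on Decision and Control}, 2022. arXiv:2212.11365.

\bibitem{konda}
R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' arXiv:1908.09323, 2019.

\end{thebibliography}

\end{document}
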